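# Rules That Switch among Contractive Algorithms Have Finitely Many Steady States at Almost Every Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rule compares measured utilities with thresholds and uses the outcome to choose which algorithm reconfigures a system next. Rules are usually ranked by assuming that this discontinuous closed loop has a steady state and a Markov model. In this paper, we prove a form of this assumption for finitely many strict contractions of a compact metric space and Hölder continuous utilities. There is a set of Hausdorff dimension zero, independent of the rule, such that the following hold whenever the thresholds avoid it. Under a deterministic rule, every trajectory converges to one of finitely many attracting periodic orbits. Under a randomized rule, there are finitely many ergodic steady states, and the law of the system converges exponentially up to a period. If some algorithm has positive probability in every state, the steady state is unique, and a Markov model of order $m$ predicts its utility with error exponentially small in $m$. We also treat systems driven by an arbitrary stationary ergodic stream. There, outside a set of dimension zero that depends on the law of the stream, all trajectories almost surely merge into finitely many. No affine structure, smoothness, injectivity, or strong contraction is needed.

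## 1. Introduction

Many adaptive systems are run by a supervisor that measures a utility, quantizes it, and then selects one of several algorithms. Foo and van der Schaar [1] proposed this architecture for chains of classifiers in stream mining. They call a map from quantized states to algorithms a *rule*, and they rank rules by their steady-state utility in a Markov model. That model is assumed in [1] and checked by simulation. The same closed loop appears in switched servers, leaky delta modulators, and threshold neural networks.

Justifying such a model meets two difficulties. First, an algorithm acts on the previous configuration, which the quantized state does not determine. Second, the quantizer is discontinuous, so nearly equal configurations can be handed to different algorithms. Even when every algorithm is an affine contraction, the closed loop can be aperiodic or have positive entropy [2, 3]. One cannot simply move a threshold away from the trajectories, because feedback makes the trajectories follow the threshold.

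In this paper, we show that these failures are confined to a set of thresholds of Hausdorff dimension zero. We assume throughout that there are finitely many algorithms, that each is a strict contraction of a compact metric space, and that the utilities are Hölder continuous. For thresholds outside the exceptional set, the main results are as follows.

*(i) Margins.* Except with probability exponentially small in $m$, the last $m$ algorithms determine the current state. The bound is uniform over all rules and initial configurations (Theorem 1).

*(ii) Pure Rules.* Every trajectory converges to one of finitely many attracting periodic orbits, even under small measurement errors (Theorem 2). Thus piecewise contractions are asymptotically periodic for almost every offset of their Hölder switching functions, in any dimension and for nonlinear, noninjective maps.

*(iii) Mixed Rules.* Every randomized rule has finitely many ergodic steady states. If some algorithm has positive probability in every state, the steady state is unique and is approached exponentially. A finite Markov model then predicts its utility to any accuracy (Theorems 3 and 4).

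*(iv) Dynamic Streams.* Suppose that a stationary ergodic stream drives the algorithms, utilities, and rule. Then the initial configurations almost surely produce only finitely many decision sequences. Here the exceptional set also depends on the law of the stream (Theorem 5).

The proofs rest on one observation. If a stationary sequence of decisions kept a utility exactly at a threshold for a positive fraction of the time, then its windows of length $k$ would often encode order $k$ digits of that threshold. But every stationary sequence is approximated, in relative entropy rate, by one of countably many Markov sources, and these favor only a negligible set of thresholds.

This paper is organized as follows. Section 2 reviews related work, and Section 3 defines the model. Section 4 proves the results for static systems, and Section 5 extends the method to dynamic streams. Section 6 gives examples that limit the results, and Section 7 concludes.

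## 2. Review of Existing Works

*2.1. Piecewise Contractions.* A pure rule defines a piecewise contraction. Generic asymptotic periodicity has been proved in several settings:

- piecewise linear contractions of the complex plane, by Bruin and Deane [4];
- classes of interval maps, by Nogueira, Pires, and Rosales [5, 6];
- certain piecewise affine network dynamics, by Chazelle [7];
- piecewise injective contractions in $\mathbb R^n$, in the sense of topological genericity, by Jain and Liverani [8].

The closest work is that of Gaivão and Pires [9]. They give criteria for almost sure periodicity in families of locally bi-Lipschitz piecewise contractions and verify them for affine maps on generic polyhedral partitions. Exceptional sets of dimension zero are known for contracted rotations and piecewise affine interval maps [10, 11].

The measure-theoretic arguments in this literature bound the number of itineraries using the geometry of the maps, and then apply a covering argument. We keep the covering argument and replace the geometry by an entropy estimate. To our knowledge, almost sure periodicity was not known for general nonlinear contractions and switching functions. Our genericity is in the thresholds, so we do not cover families in which only the maps vary.

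*2.2. Place-Dependent Probabilities.* A mixed rule defines an iterated function system with place-dependent probabilities. The classical uniqueness theorems assume that the probabilities are positive and Lipschitz or Dini continuous [12, 13]. Continuity alone is insufficient [14]. Quantized rules are discontinuous and may have zero probabilities, so these theorems do not apply.

*2.3. Tools.* Our mixture of Markov sources comes from universal coding [15]. Lemma 2 says that a level set has zero orbit capacity, a notion used in the theory of mean dimension [16]. The Appendix uses the Doeblin–Fortet method [12]. The new ingredients are Lemma 2 and its use to dominate every closed loop by a Markov source.

## 3. Background on Algorithms, States, and Rules

*3.1. The Model.* The configurations form a compact metric space $X$ of diameter at most 1. The *algorithms* $A_1,\dots,A_K:X\to X$ are $\lambda$-Lipschitz, with $0<\lambda<1$. The *utilities* $u_1,\dots,u_d:X\to\mathbb R$ are 1-Lipschitz. Hölder utilities reduce to this case by raising the metric to a power and rescaling.

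Fixed configurations, relaxation toward a target, and short projected gradient steps on a smooth strongly concave objective are all contractions. The accept-or-reject local search of [1] generally is not.

Given thresholds $c_1,\dots,c_d$, the *state* and the *margin* of $x$ are
$$s(x)=\big(\mathbf 1\{u_i(x)\ge c_i\}\big)_{i\le d},\qquad \Delta(x)=\min_i|u_i(x)-c_i|.$$
Repeating a utility in the list gives a quantizer with several levels.

A *rule* assigns a distribution $r(\cdot\mid s)$ on $\mathcal A=\{1,\dots,K\}$ to each state. It is *pure* if each of these distributions is a point mass. The closed loop is
$$a_t\sim r(\cdot\mid s(x_{t-1})),\qquad x_t=A_{a_t}(x_{t-1}).\tag{1}$$
We write $\Pr_x$ for its law when $x_0=x$. A *steady state* is an invariant probability measure of the chain $(x_t)$.

*3.2. Ambiguous Words.* For a word $w=a_1\cdots a_k$, put $A_w=A_{a_k}\circ\cdots\circ A_{a_1}$ and $X_w=A_w(X)$. Then $X_w$ has diameter at most $\lambda^k$, and $X_{vw}\subseteq X_w$. Fix a reference point $x_*\in X$.

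**Definition 1.** A word $w$ of length $k$ is *ambiguous* if $X_w$ contains a point of margin at most $\lambda^k$. The set of such words is $\mathcal W_k$.

Two facts follow directly. If $w$ is unambiguous, then the state is constant on $X_w$, and we denote its value by $s(w)$. Also, every suffix of an ambiguous word is ambiguous.

## 4. Steady States and Markov Models for Rules

*4.1. The Exceptional Thresholds.* A *predictor* of order $m\ge 0$ is a table of positive rational transition probabilities $q(a\mid v)$, $v\in\mathcal A^m$. It defines a distribution on words of each length, in which the first $m$ letters are uniform:
$$q(a_1\cdots a_k)=K^{-m}\prod_{t=m+1}^{k}q(a_t\mid a_{t-m}\cdots a_{t-1})\qquad(k\ge m).$$
There are countably many predictors. Give them positive weights summing to one, and let $Q_k$ be the resulting mixture on $\mathcal A^k$.

**Definition 2.** Let $W^i_k(c)$ be the set of words $w\in\mathcal A^k$ for which $X_w$ contains a point with $|u_i-c|\le\lambda^k$. For $0<\beta<1$, the number $c$ is *$\beta$-regular* for $u_i$ if
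$$Q_k\big(W^i_k(c)\big)\le\lambda^{\beta k}\quad\text{for all large }k.$$
The *exceptional set* $E_i$ consists of the numbers that are $\beta$-regular for no $\beta$.

This set depends only on the algorithms and on $u_i$. It does not depend on the rule or on the other thresholds.

**Lemma 1.** *The numbers that are not $\beta$-regular form a set of Hausdorff dimension at most $\beta$. Hence $E_i$ has dimension zero, and Lebesgue almost every number is $\beta$-regular for all $\beta<1$.*

*Proof.* Let $\nu_k$ be the law of $u_i(A_wx_*)$ for $w\sim Q_k$. If $c$ violates the inequality at $k$, then
$$\nu_k\big([c-2\lambda^k,\,c+2\lambda^k]\big)>\lambda^{\beta k}.$$
A maximal family of such numbers with spacings greater than $4\lambda^k$ therefore has fewer than $\lambda^{-\beta k}$ members. So the violators at $k$ are covered by at most $\lambda^{-\beta k}$ intervals of length $8\lambda^k$. For each $\beta'>\beta$, the series $\sum_k\lambda^{-\beta k}(8\lambda^k)^{\beta'}$ converges. The numbers that are violators infinitely often thus have zero $\beta'$-dimensional Hausdorff measure. □

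For the rest of this section, **we assume that $c_i\notin E_i$ for every $i$**, and we fix $\beta$ such that all the thresholds are $\beta$-regular. Every predictor $q$ has positive weight in the mixture, so there is a constant $C_q$ with
$$q(\mathcal W_k)\le C_q\lambda^{\beta k}\quad\text{for all }k.\tag{2}$$

*4.2. No Sequence of Algorithms Lingers at a Threshold.* The next lemma concerns all words, whether or not a rule produces them.

**Lemma 2.** *For every $\eta>0$ there are $m$ and $k_0$ such that, in every word of length $k\ge k_0$, at most $\eta k$ positions start an ambiguous subword of length $m$.*

*Proof.* Suppose that this fails for some $\eta$. For each $m$, take a word in which more than a fraction $\eta$ of the positions start an ambiguous subword of length $m$. Repeat it periodically and shift it by a uniformly random amount. This gives a stationary process $\mu_m$ with $\mu_m(\mathcal W_m)\geq\eta$. By stationarity and the suffix property, $\mu_m(\mathcal W_k)\ge\eta$ for all $k\le m$. A weak limit point is a stationary process $\mu$ with
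$$\mu(\mathcal W_k)\ge\eta\quad\text{for all }k.\tag{3}$$

Let $h$ be the entropy rate of $\mu$, and let $\zeta>0$. The conditional entropies $H(a_{\ell+1}\mid a_1\cdots a_\ell)$ decrease to $h$. By perturbing the corresponding conditional probabilities, we obtain an order $\ell$ and a predictor $q$ with
$$\mathbb E_\mu\big[-\ln q(a_{\ell+1}\mid a_1\cdots a_\ell)\big]\le h+\zeta .$$
Since $H(a_1\cdots a_k)\ge kh$, the relative entropy $D_k$ of $\mu$ with respect to $q$ on words of length $k\ge\ell$ satisfies
$$D_k\le \ell\ln K+\zeta k.\tag{4}$$
On the other hand, apply the data processing inequality to the event $\mathcal W_k$. By (2) and (3),
$$D_k\ge\eta\ln\frac1{q(\mathcal W_k)}-\ln2\ge \eta\beta k\ln\frac1\lambda-O(1).\tag{5}$$
For $\zeta<\eta\beta\ln(1/\lambda)$, inequalities (4) and (5) contradict each other as $k\to\infty$. □

*4.3. A Margin Bound for All Rules.* We say that a random sequence $(a_t)$ *follows $r$ at order $m$* if it has the following property. Whenever the preceding $m$ letters form an unambiguous word $v$, the conditional law of the next letter, given the past, is $r(\cdot\mid s(v))$. The closed loop (1) follows $r$ at every order.

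**Theorem 1.** *Let $0<\alpha<\beta$. There are $m_0$ and $B$ such that, for every rule $r$, every sequence that follows $r$ at order $m_0$, and all $t\ge k$,*
$$\Pr\big(a_{t-k+1}\cdots a_t\text{ is ambiguous}\big)\le B\lambda^{\alpha k}.\tag{6}$$
*In particular, $\Pr_x(\Delta(x_t)\le\lambda^k)\le B\lambda^{\alpha k}$ for every rule, every $x$, and all $t\ge k$.*

*Proof.* Deleting initial letters preserves the hypothesis, so we may take $t=k$. Put $\zeta=(\beta-\alpha)\ln(1/\lambda)$. Choose $\eta>0$ with $K^\eta\le e^{\zeta/2}$, and let $m_0,k_0$ be given by Lemma 2.

There is a finite set of positive rational rules such that every rule $r$ satisfies $r\le e^{\zeta/2}\hat r$, entrywise, for some member $\hat r$. To construct it, round $r$ to a fine rational grid and mix in a small amount of the uniform distribution. Define a predictor of order $m_0$ by
$$q(a\mid v)=\begin{cases}\hat r(a\mid s(v)),&v\text{ unambiguous},\\ 1/K,&v\text{ ambiguous}.\end{cases}$$

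Compare the true conditional probability of each letter of $w\in\mathcal A^k$ with its probability under $q$. The ratio is at most $e^{\zeta/2}$ after an unambiguous word. It is at most $K$ after an ambiguous word and during the first $m_0$ steps. By Lemma 2, for $k\ge k_0$,
$$\Pr(a_1\cdots a_k=w)\le K^{m_0+\eta k}e^{\zeta k/2}q(w)\le K^{m_0}e^{\zeta k}q(w).$$
Summing over $\mathcal W_k$ and using (2) gives (6). Only finitely many predictors occur, so $B$ does not depend on $r$. Increasing $B$ covers $k<k_0$. The last assertion holds because $x_t\in X_{a_{t-k+1}\cdots a_t}$. □

*4.4. Pure Rules.* For a pure rule, the probability in (6) is zero or one. This turns the estimate into an exact statement.

**Theorem 2.** *There is an integer $m$ with the following property. Every pure rule has finitely many periodic orbits, each attracting a neighborhood of itself, such that every trajectory converges to one of them at rate $O(\lambda^t)$. Its decisions are periodic from time $m+K^m$ onward. Trajectories still converge to orbits of the same list if the utilities are measured with arbitrary errors of size at most $\lambda^m$.*

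*Proof.* Choose $m\ge m_0$ with $B\lambda^{\alpha m}<1$. Fix the initial configuration and the errors. The decision sequence is then deterministic. It follows $r$ at order $m_0$, because an unambiguous word of that length leaves a margin greater than $\lambda^{m_0}$. By Theorem 1, none of its subwords of length $m$ is ambiguous.

Consequently, the word $v$ formed by the last $m$ decisions evolves by a fixed map: append the letter prescribed for $s(v)$ and delete the first letter. Within $K^m$ steps, it enters a cycle of unambiguous words.

Each such cycle spells a periodic sequence, say with period word $z$. The fixed point of the contraction $A_z$ generates a periodic orbit whose points lie in the sets $X_v$ of the cycle. This orbit therefore obeys the rule and has margin greater than $\lambda^m$. A trajectory that starts within $\lambda^m$ of it makes the same decisions forever. Finally, any trajectory that eventually makes these decisions converges to it by contraction. There are at most $K^m$ cycles. □

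*4.5. Mixed Rules.* Call a rule *exploring* if some algorithm has positive probability in every state. The next theorem is proved in the Appendix.

**Theorem 3.** *Fix any rule.*

*(a) There is at least one steady state, and there are finitely many ergodic ones.*

*(b) There are an integer $p\ge1$, constants $C$ and $\kappa<1$, and probability measures $\mu_x$ such that, for all $x$, all $n$, and all 1-Lipschitz $f$,*
$$\big|\mathbb E_xf(x_{pn})-\mu_x(f)\big|\le C\kappa^n.$$

*(c) If the rule is exploring, then the steady state $\mu$ is unique, and (b) holds with $p=1$ and $\mu_x=\mu$.*

*4.6. Accuracy of the Markov Model.* We can now give a rigorous counterpart of the model in [1]. Its state is the list of recent algorithms.

Run each word $v\in\mathcal A^m$ once, starting from any configuration. At the resulting point $y_v\in X_v$, record the state $s(y_v)$ and the value $f(y_v)$ of a 1-Lipschitz utility $f$. The *model of order $m$* for a rule $r$ is the Markov chain on $\mathcal A^m$ that appends $a$ to $v$ with probability $r(a\mid s(y_v))$ and deletes the first letter. The same $K^m$ measurements serve all rules. No formula for the algorithms or utilities is needed.

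**Theorem 4.** *Let $r$ be exploring, with steady state $\mu$, and let $0<\alpha<\beta$. There is $C'$ such that, for all $m\ge m_0$, every stationary distribution $\pi_m$ of the model satisfies*
$$\Big|\sum_v\pi_m(v)f(y_v)-\mu(f)\Big|\le C'm\lambda^{\alpha m}.$$
*For almost all thresholds, any $\alpha<1$ is allowed.*

*Proof.* Let $(v_t)$ be the stationary model chain. Its letters follow $r$ at order $m_0$, so each $v_t$ is ambiguous with probability at most $B\lambda^{\alpha m}$.

Start the true system at $x_0=y_{v_0}$. While the two systems make the same decisions, we have $x_t\in X_{v_t}$. If $v_t$ is also unambiguous, their next decisions have the same law. We can therefore couple them to agree for $n$ steps, except with probability $nB\lambda^{\alpha m}$.

On agreement, $|f(x_n)-f(y_{v_n})|\le\lambda^m$. By Theorem 3(c), the error in the statement is at most
$$\lambda^m+nB\lambda^{\alpha m}+C\kappa^n.$$
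Take $n$ to be a sufficiently large multiple of $m$. □

For a fixed system, any finite set of exploring rules can therefore be ranked to accuracy $\varepsilon$ from a number of measurements polynomial in $1/\varepsilon$.

## 5. Extension to Dynamic Streams

A *stream* is an invertible ergodic measure-preserving map $\sigma$ of a standard probability space $(\Omega,P)$. The environment at time $t$ is $\sigma^t\omega$. Let $A_a(\omega,\cdot)$ be $\lambda$-Lipschitz and $u_i(\omega,\cdot)$ be 1-Lipschitz, both jointly measurable. A rule is now any measurable map $R(\omega,s)\in\mathcal A$, and
$$a_{t+1}=R\big(\sigma^t\omega,\,s(\sigma^t\omega,x_t)\big),\qquad x_{t+1}=A_{a_{t+1}}(\sigma^t\omega,x_t).$$
Mixed rules and random restarts are included by adding independent random numbers to the stream. No Markov or mixing property is assumed.

**Theorem 5.** *There are sets $E_i\subset\mathbb R$ of Hausdorff dimension zero, depending only on the stream, the algorithms, and $u_i$, with the following property. If $c_i\notin E_i$ for all $i$, then every rule has a finite number $N$ such that, for almost every $\omega$:*

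*(a) only finitely many decision sequences occur as $x_0$ ranges over $X$;*

*(b) these sequences form exactly $N$ classes under eventual agreement, and trajectories in one class approach each other at rate $O(\lambda^t)$.*

*Proof.* Define $X_w(\omega)$ using the maps at times $0,\dots,k-1$. Define $W^i_k(c,\omega)$ and $\mathcal W_k(\omega)$ using the utilities at time $k$.

*Step 1: Regular thresholds.* Fix a countable algebra generating the measurable sets of $\Omega$. A predictor $q(a\mid v,\omega)$ may now also depend on a finite partition from this algebra. When $v$ occupies positions $t+1,\dots,t+m$, the predictor is evaluated at $\sigma^t\omega$. This defines distributions $q^\omega$ on words and a countable mixture $Q_k^\omega$.

Replace the left side in Definition 2 by $\mathbb E\,Q^\omega_k(W^i_k(c,\omega))$. The proof of Lemma 1 applies with $\nu_k$ averaged over $\omega$. For thresholds outside the resulting sets $E_i$, there is $\beta>0$ such that every predictor satisfies
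$$\mathbb E\,q^\omega(\mathcal W_k(\omega))\le C_q\lambda^{\beta k}.\tag{7}$$

*Step 2: Ambiguity is rare.* Let $\varphi_{m,k}(\omega)$ be the maximum, over all sequences, of the number of positions among the first $k$ that start an ambiguous subword of length $m$. This quantity is subadditive in $k$. By the subadditive ergodic theorem [17], $\varphi_{m,k}/k$ converges almost surely to
$$\eta_m=\inf_k\mathbb E\varphi_{m,k}/k.$$
We claim that $\inf_m\eta_m=0$.

Suppose instead that $\eta_m\ge\eta>0$ for all $m$. Choose a maximizing word for $\varphi_{m,m}(\omega)$ measurably, and extend it by a constant letter to a two-sided sequence. Shift the pair consisting of $\omega$ and this sequence by a uniform amount in $\{m,\dots,2m-1\}$. The resulting joint law $\mu_m$ has marginal $P$ and is shift invariant up to $O(1/m)$ in total variation. For each $k\le m$, the $k$ letters ending at time zero are ambiguous with probability at least $\eta$.

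Pass to a subsequence along which the conditional probability of every cylinder, given $\omega$, converges weakly in $L^2(P)$. The limits define an invariant joint law $\mu$ with marginal $P$, and
$$\mu\big(a_1\cdots a_k\in\mathcal W_k(\omega)\big)\ge\eta\quad\text{for all }k.$$

Put $h=H(a_0\mid a_{-1},a_{-2},\dots,\omega)$. Then $H(a_1\cdots a_k\mid\omega)\ge kh$. By martingale convergence, for each $\zeta>0$ some predictor has expected logarithmic loss at most $h+\zeta$. Hence (4) holds for the relative entropy between the joint laws of $(\omega,a_1\cdots a_k)$ under $\mu$ and under this predictor. Inequality (5) follows from (7). This is again a contradiction for small $\zeta$, which proves the claim.

*Step 3: Closed-loop words are predictable.* Choose a rational $\theta\in(\lambda^{\beta/8},1)$. Then choose $\eta>0$ with $((1-\theta)/K)^{2\eta}\ge\lambda^{\beta/8}$, and $m$ with $\eta_m<\eta$.

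After an unambiguous word $v$ of length $m$, the next decision is a measurable function $g(v,\omega)$. Extend $g$ arbitrarily to ambiguous words. Approximate it by a function $\hat g$ that depends on a finite partition from the algebra and agrees with $g$ outside a set of $\omega$ of probability less than $\eta$. Let $q$ follow $\hat g$ with probability $\theta$ and choose uniformly otherwise.

By Step 2 and the ergodic theorem, almost surely and for all large $k$, every closed-loop word $w$ of length $k$ departs from $\hat g$ at most $2\eta k$ times after its first $m$ letters. Thus
$$q^\omega(w)\ge K^{-m}\lambda^{\beta k/4}.$$
However, (7), Markov's inequality, and the Borel–Cantelli lemma give
$$q^\omega(\mathcal W_k(\omega))\le\lambda^{\beta k/2}\quad\text{for all large }k,$$
almost surely. So there is $k_1(\omega)$ such that no closed-loop word of length $k\ge k_1(\omega)$ is ambiguous. The first $k_1(\omega)$ decisions then determine all later ones, which proves (a).

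*Step 4: The number of classes.* Let $N(\omega)$ be the number of classes. It is measurable by the measurable projection theorem. Deleting the first decision maps the classes for $\omega$ injectively into those for $\sigma\omega$, so $N\le N\circ\sigma$. Since $\sigma$ preserves $P$ and is ergodic, $N$ is almost surely constant. Trajectories that eventually share their decisions approach each other by contraction. □

## 6. Examples

**Example 1 (the exceptional set can be uncountable).** This is the classical contracted rotation [2, 10]. Take $X=[0,1]$, $u(x)=x$, $A_1(x)=\lambda x+1-\lambda$, and $A_2(x)=\lambda x$. The rule uses $A_1$ exactly when $x<c$. For irrational $\vartheta\in(0,1)$ and $\phi\in[0,1)$, put
$$x(\phi)=(1-\lambda)^2\sum_{j\ge1}\lambda^{j-1}\lceil j\vartheta-\phi\rceil .$$
This function is strictly decreasing, since the multiples of $\vartheta$ are dense modulo one. Summation by parts gives
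$$x(\phi+\vartheta\bmod1)=\lambda x(\phi)+(1-\lambda)\mathbf 1\{\phi\ge1-\vartheta\}.$$
Take the threshold $c(\vartheta)=x(1-\vartheta)$. Every rotation orbit that avoids $1-\vartheta$ then gives a closed-loop trajectory. It uses $A_1$ with irrational frequency $\vartheta$, so its decisions are not eventually periodic. Moreover,
$$c(\vartheta)=(1-\lambda)^2\sum_{j\ge1}\lambda^{j-1}\big(\lceil(j+1)\vartheta\rceil-1\big)$$
is strictly increasing in $\vartheta$. Thus the conclusion of Theorem 2 fails at uncountably many thresholds.

**Example 2 (continuity of the utility is insufficient).** In Example 1, let $\nu$ be the law of $c(\vartheta)$ for uniform $\vartheta$. It has no atoms, so $\tilde u(x)=x+\nu([0,x])$ is continuous and strictly increasing. Thresholding $\tilde u$ at $c(\vartheta)+\vartheta$ gives the same aperiodic system as before. The map $\vartheta\mapsto c(\vartheta)+\vartheta$ does not decrease distances, so these thresholds have Lebesgue measure at least one. Hölder continuity therefore cannot be replaced by continuity in Theorem 2.

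## 7. Conclusions

In this paper, we studied rules that switch among finitely many contractions according to quantized Hölder utilities. In a static system, one set of thresholds of dimension zero contains the obstructions for all rules at once. Outside it, pure rules are asymptotically periodic, and mixed rules have finitely many ergodic steady states. Exploring rules have a unique steady state that finite Markov models predict with exponential accuracy. The finiteness of long-run behavior persists under every stationary ergodic stream.

Our results do not validate a first-order model on the quantized states alone. The required order and the constants depend on the thresholds, and the compactness argument in Lemma 2 does not make them explicit. Finding effective bounds is one direction for future work. Another is to treat algorithms that contract only on average.

## Appendix

### Proof of Theorem 3

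Let $Tf(x)=\sum_a r(a\mid s(x))f(A_ax)$. Put $\rho=\lambda^\alpha$ and $B'=4B/(1-\rho)$, with $\alpha$ and $B$ from Theorem 1. Write $P_x(w)$ for the probability that the first decisions from $x$ spell $w$. Write $\operatorname{osc}(f,Y)=\sup_{x,y\in Y}|f(x)-f(y)|$. For bounded Borel $f:X\to\mathbb C$, define
$$[f]=\sup_{z\in X,\ k\ge0}\ \rho^{-k}\sum_{|w|=k}P_z(w)\operatorname{osc}(f,X_w),\qquad\|f\|=\|f\|_\infty+[f].$$
The functions of finite norm form a Banach space $\mathcal B$. It is closed under products and contains the Lipschitz functions.

*Step 1: A contraction inequality.* For $x\in X_w$, put
$$g(x,w)=\Pr\nolimits_x\big(wa_1\cdots a_t\text{ is ambiguous for some }t\ge0\big).$$
Theorem 1 and a union bound give
$$\sum_{|w|=k}P_z(w)\,g(A_wz,w)\le B\rho^k/(1-\rho).\tag{A.1}$$
Let $x,y\in X_w$. Their decisions can be coupled to agree until $wa_1\cdots a_t$ first becomes ambiguous. Hence
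$$|T^nf(x)-T^nf(y)|\le\sum_{|v|=n}P_x(v)\operatorname{osc}(f,X_{wv})+g(x,w)\operatorname{osc}(f,X).\tag{A.2}$$
Take $x=A_wz$. The oscillation of $T^nf$ on $X_w$ is at most twice the right side. Averaging over $w$ and using (A.1), we obtain
$$[T^nf]\le2\rho^n[f]+B'\|f\|_\infty.\tag{A.3}$$
In particular, the powers of $T$ are uniformly bounded on $\mathcal B$.

*Step 2: Finite-rank approximation.* Define the finite-rank operator
$$F_kf(x)=\sum_{|w|=k}P_x(w)f(A_wx_*).$$
The same coupling gives $[F_kf]\le B'\|f\|_\infty$. For $\psi=T^kf-F_kf$, we therefore have
$$\|\psi\|_\infty\le\rho^k[f],\qquad[\psi]\le(2+2B')\|f\|.$$
Applying (A.3) to $\psi$ shows that $\|T^{2k}-T^kF_k\|=O(\rho^k)$.

We use the uniform ergodic theorem of Yosida and Kakutani [18]. It states that a power-bounded operator, some power of which is at distance less than one from a compact operator, satisfies
$$T^n=\sum_j\zeta_j^n\Pi_j+O(\kappa^n)\tag{A.4}$$
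in operator norm, for some $\kappa<1$. Here the $\zeta_j$ are its finitely many eigenvalues of modulus one, and the $\Pi_j$ are finite-rank projections onto their eigenspaces.

*Step 3: The eigenvalues are roots of unity.* Suppose that $Tf=\zeta f$, with $|\zeta|=\|f\|_\infty=1$. Fix $j\ge1$, and choose $x$ with $|f(x)|^2\ge1-\varepsilon$. Since $\mathbb E_xf(x_n)=\zeta^nf(x)$,
$$\mathbb E_x|f(x_n)-\zeta^nf(x)|^2\le\varepsilon.$$
It follows that $|T^n(f^j)(x)-\zeta^{jn}f(x)^j|\le j\sqrt\varepsilon$ for all $n$. For small $\varepsilon$, the Cesàro means of $\zeta^{-jn}T^n(f^j)(x)$ thus stay away from zero. By (A.4), $\zeta^j$ is an eigenvalue. This holds for all $j$, so $\zeta$ is a root of unity.

Let $p$ be a common order of the eigenvalues $\zeta_j$. Then $T^{pn}$ converges exponentially in operator norm. Since $X$ is compact, the laws of $x_{pn}$ converge weakly, and (b) follows.

*Step 4: Steady states.* By Theorem 1, a weak limit point of the time-averaged laws of $x_t$ gives zero mass to $\{\Delta=0\}$. For continuous $f$, the function $Tf$ is continuous outside this set. The limit point is therefore invariant.

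Let $\Pi$ be the projection for the eigenvalue 1. By (A.4), every steady state satisfies $\mu(f)=\mu(\Pi f)$ for Lipschitz $f$. The steady states thus span a finite-dimensional space. Distinct ergodic ones are mutually singular, and hence linearly independent. This proves (a).

*Step 5: Exploring rules.* Suppose that $r(a\mid s)\ge p_0>0$ for all $s$. It suffices to show that every real $f\in\mathcal B$ with $T^pf=f$ is constant. Choose $k_1$ with $B\rho^{k_1}/(1-\rho)\le1/2$.

For each fixed word $v$, the word $a^kv$ is unambiguous for all large $k$. Otherwise, a predictor of order zero that gives $a$ probability greater than $\lambda^\beta$ would violate (2). Choose a positive multiple $k$ of $p$ such that $a^kv$ is unambiguous whenever $|v|<k_1$. By the suffix property and Theorem 1, $g(x,a^k)\le1/2$ for all $x\in X_{a^k}$.

Apply (A.2) with $w=a^k$. Its first term is at most $\rho^n[f]$, since $X_{wv}\subseteq X_v$. Letting $n\to\infty$ along multiples of $p$ gives
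$$\operatorname{osc}(f,X_{a^k})\le\tfrac12\operatorname{osc}(f,X).$$
From every starting point, the word $a^k$ has probability at least $p_0^k$. Since $f=T^kf$,
$$\operatorname{osc}(f,X)\le\big(1-\tfrac12p_0^k\big)\operatorname{osc}(f,X).$$
So $f$ is constant, and (A.4) gives (c). □
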